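\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Agnostic Learning of General ReLU Networks Using Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that gradient descent agnostically learns ReLU networks of any fixed size and depth, with arbitrary biases, under Gaussian marginals. The learner is a two-layer network with sinusoidal activations, trained from random initialization with a constant step size on a regularized squared loss. For every $\gamma>0$ it reaches error $(1+\gamma)OPT+\eps$ in time $\poly(d)\exp(\poly(1/\eps))$, where the exponent of the dimension $d$ does not depend on $\eps$. More generally, the same procedure matches the error of every polynomial statistical query algorithm, for every rotation-invariant class of Lipschitz functions of boundedly many directions. It also competes with positive sums of moderately biased ReLUs of unbounded width. These guarantees hold at every approximate stationary point whose objective value is at most the initial one.
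\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are trained by gradient descent, usually on data that no small network fits exactly. The algorithms with the best guarantees for such data look very different: they condition on labels, estimate high-order moments and search over subspaces. In this paper we ask whether those algorithms achieve any error that gradient descent cannot.

Let $\cD$ be a distribution over $(x,y)\in\R^d\times[-1,1]$ with $x\sim\cN(0,I)$. Nothing else is assumed about the labels, and any other bound on $|y|$ reduces to this one by scaling. For a predictor $h$ and a class $H$, write
\[
L(h)=\E\big[(h(x)-y)^2\big],\qquad OPT=\inf_{f^*\in H}L(f^*).
\]
Polynomial regression achieves $OPT+\eps$ for Lipschitz classes in time $d^{\poly(1/\eps)}$. For statistical query (SQ) algorithms, such an exponent is unavoidable even for a single ReLU \cite{DKZ20,GGK20}. The goal is therefore an error of $O(OPT)+\eps$, with an exponent of $d$ that does not depend on $\eps$.

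Awasthi, Tang and Vijayaraghavan \cite{ATV22} proved that gradient descent meets this goal for one ReLU with moderate bias. They left networks with several neurons and greater depth as their main open direction. Since then the single neuron has been learned with arbitrary bias \cite{GV25}, and recently every fixed ReLU architecture has been learned to error $(1+\gamma)OPT+\eps$ \cite{LWY26}. The first of these algorithms begins with a thresholded PCA step, and the second explores a tree of candidate subspaces. Neither says what gradient descent achieves.

\subsection{Our Results}\label{sec:results}

All our results concern the following learner. Fix equally spaced points $-1=a_1<\dots<a_n=1$, and let $Y\in\{0,1\}^n$ be the one-hot encoding of the point nearest to $y$. Draw $g_1,\dots,g_N\sim\cN(0,\lambda I_d)$ once, and put
\[
\phi(z)=\tfrac{1}{\sqrt N}\big(\cos(g_j^\top z),\ \sin(g_j^\top z)\big)_{j\le N},\qquad h_C(z)=C^\top\phi(z),\qquad f_{C,M}(x)=h_C(Mx).
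\]
The trainable parameters are $C\in\R^{2N\times n}$ and $M\in\R^{d\times d}$. Thus $f_{C,M}$ is a two-layer network with first-layer weights $M^\top g_j$. Its prediction is $\hy(x)=a^\top f_{C,M}(x)$. With $|\cdot|$ denoting the Euclidean or Frobenius norm, the objective is
\begin{equation}\label{eq:obj}
F(C,M)=\E|Y-h_C(Mx)|^2+\lambda\,\E|(\nabla h_C)(Mx)|^2+\mu|C|^2+R(M),
\end{equation}
where $R(M)=|M|^2+d^{-2}|M^{-1}|^2$. The regularizers are a gradient penalty, weight decay, and (up to an affine rescaling) the symmetrized KL divergence between the current and initial laws of the first-layer weights.

By \emph{gradient descent} we mean the iteration
\[
(C_{t+1},M_{t+1})=(C_t,M_t)-\eta\nabla\widehat F(C_t,M_t),\qquad (C_0,M_0)=(0,I/\sqrt d),
\]
on the empirical version $\widehat F$ of $F$, stopped as soon as the gradient is small. There are no phases, projections, restarts or injected noise. The hyperparameters depend only on $d$ and on the numerical parameters in each theorem. Throughout, $\Lambda\ge1$ and $\eps,\gamma\in(0,1)$, and the coefficients of $\poly(\cdot)$ may depend on $k$, $m$ and $B$.

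\begin{theorem}[Any depth, any biases]\label{thm:main}
For every $k$ and $\gamma$ there is an integer $m=m(k,\gamma)$ such that the following holds. Let $H$ be the class of $\Lambda$-Lipschitz feedforward ReLU networks with at most $k$ units (counting the affine output unit), of any depth and with arbitrary biases. With probability at least $0.99$, gradient descent stops at a predictor with
\[
L(\hy)\le(1+\gamma)\,OPT+\eps .
\]
The width, sample size and number of iterations are at most $d^{O(m)}\exp(\poly(\Lambda/\eps))$.
\end{theorem}

When the biases are moderate, as in \cite{ATV22}, and the output weights are positive, no bound on the size of the network is needed.

\begin{theorem}[Any width]\label{thm:wide}
Let $\sigma(t)=\max(t,0)$, and let $H$ consist of all finite sums $\sum_ic_i\sigma(v_i^\top x+b_i)$ with $c_i\ge0$, $|v_i|=1$ and $|b_i|\le B$. With probability at least $0.99$, gradient descent achieves $L(\hy)\le(1+\gamma)OPT+\eps$. The width, sample size and number of iterations are at most $d^{O(m)}\exp(\poly(1/\eps))$, where $m=O((e^{B^2}/\gamma)^{2/3})$.
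\end{theorem}

These theorems have two limitations. First, the learner is improper, and the proof uses its sinusoidal activations and its regularizers. We make no claim about unregularized training of a ReLU student. Second, the dependence on $1/\eps$ is exponential, whereas it is polynomial in \cite{ATV22,LWY26}. Some processing of the labels, on the other hand, is to be expected. With raw labels the gradient of a squared loss is a correlational query, and such queries cannot give a constant factor for even one ReLU with arbitrary bias \cite{GV25}.

\subsection{Guarantees Beyond ReLU Networks}

The learner does not know the class $H$, and its guarantee is not specific to ReLUs. An SQ algorithm \cite{Kea98} adaptively chooses functions $\varphi:\R^d\times[-1,1]\to[-1,1]$ and receives $\E\varphi(x,y)$ up to an adversarial error $\tau$. Its computation is unrestricted. We say that a function \emph{depends on $k$ directions} if it is a function of the projection of $x$ onto a subspace of dimension at most $k$.

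\begin{theorem}[Gradient descent matches every SQ algorithm]\label{thm:sq}
Fix $k,m\ge1$ and let $d\ge\poly(\Lambda/\eps)$. Let $H\ni0$ be a class of $\Lambda$-Lipschitz functions that depend on $k$ directions, closed under orthogonal transformations of $\R^d$. Let $\psi$ be nondecreasing. Suppose that some SQ algorithm with $Q$ queries of tolerance $\tau$, where $Q/\tau^2\le d^{m/2}$, achieves error $\psi(OPT)$ with probability $2/3$ for every $\cD$. Then for every $\cD$, with probability at least $0.99$, gradient descent achieves
\[
L(\hy)\le\psi(OPT+\eps)+\eps ,
\]
with width, sample size and number of iterations at most $d^{O(m)}\exp(\poly(\Lambda/\eps))$.
\end{theorem}

So for all such classes at once, and whatever the best achievable error turns out to be, gradient descent attains the optimal SQ tradeoff between the error and the exponent of $d$, up to a constant factor in the exponent.

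\section{Related Work}

For a single neuron, gradient descent was analyzed with agnostic labels and no bias in \cite{FCG20}, with bias and realizable labels in \cite{VYS21}, and with agnostic labels and moderate bias in \cite{ATV22}. For networks, Liu, Wang and Yan \cite{LWY26} give a proper SQ algorithm with the error of Theorem~\ref{thm:main}. We use their observation that conditional moments suffice because the level sets of a small network are described by few linear inequalities, but our proof does not rely on their results. Positive networks without biases can be learned in polynomial time in the realizable case \cite{DDWZ26,Zhe26}. Zheng \cite{Zhe26} also obtains the agnostic factor $k^3\,\mathrm{polylog}(k/\eps)$ at width $k$.

Diakonikolas, Iakovidis, Kane and Ren \cite{DIKR25}, following \cite{DIKZ25}, learn multi-index models with adversarial labels in time $d^{O(m)}\exp(\poly(k/\eps))$. They repeatedly enlarge a subspace using moments conditioned on that subspace and on the label, and they prove an SQ lower bound when those moments are Gaussian. This obstruction is the one behind Theorem~\ref{thm:sq}, and it goes back to the hidden-direction method of \cite{DKS17}; see also \cite{DLB25}. Our contribution is to show that it is also the only obstruction for gradient descent on \eqref{eq:obj}.

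Gradient methods for multi-index models have mostly been studied when the labels follow the model, by tracking the trajectory. Examples are layerwise training on staircase functions \cite{ABM23}, a two-timescale flow on the Grassmannian \cite{BBP23}, and a teacher with two ReLUs \cite{LLWW26}. Gradient descent can also simulate any given SQ algorithm if that algorithm is encoded in the architecture and initialization \cite{AS20,AKM21}. Our network encodes no algorithm.

The ingredients of \eqref{eq:obj} are known. The features are those of \cite{RR07}. Kernels with a learned metric appear in recursive feature machines \cite{RBPB24}, and their stationary points are studied for variable selection in \cite{RLJ25}. The gradient penalty together with $R(M)$ is a version of the variational formula for the trace norm used in \cite{AEP08}. Derivative penalties are used for linear feature learning in \cite{FB24}.

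\section{Preliminaries}\label{sec:prelim}

We write $\norm{Z}=(\E|Z|^2)^{1/2}$, and $P_V$ for the orthogonal projection onto a subspace $V$, with $x_V=P_Vx$. The $H_\alpha$ are the orthonormal Hermite polynomials, and the Gaussian noise operator $T_\rho$ multiplies $H_\alpha$ by $\rho^{|\alpha|}$. The rounded label is $\bar y=a^\top Y$.

\paragraph{Hyperparameters.}
Each application chooses $n$, integers $D\ge m\ge1$, and $\delta\in(0,1)$. Put $\Gamma=(2D+4)^{(D+2)/2}$. By H\"older's inequality, any product of at most $D+2$ forms $u^\top x$ with $|u|=1$ has norm at most $\Gamma$. Set
\begin{equation}\label{eq:params}
\lambda=\Big(\frac{\delta}{10(D+2)\Gamma}\Big)^2,\qquad \mu=\frac{\delta^2(\lambda\delta)^{2D}}{4\,D!\,(3d^2)^m}.
\end{equation}
Gradient descent stops when $|\nabla\widehat F|\le3\xi/4$. The quantities $1/\xi$, $1/\eta$, $N$ and the sample size are fixed polynomials in $dn/\mu$, chosen in Sections~\ref{sec:init} and~\ref{sec:samples}. The total cost is therefore
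\begin{equation}\label{eq:cost}
\poly(dn/\mu)=d^{O(m)}\,n^{O(1)}\,(2D/\delta)^{O(D^2)}.
\end{equation}

\paragraph{The learned metric.}
Let $\Sigma=M^\top M$, so that $R(M)=\tr\Sigma+d^{-2}\tr\Sigma^{-1}$. At initialization $F=3$, and
\begin{equation}\label{eq:sigma}
R(M)\le3\quad\Longrightarrow\quad\tr\Sigma\le3\ \text{ and }\ \Sigma^{-1}\preceq3d^2I .
\end{equation}
Let $\cK_\Sigma$ be the reproducing kernel Hilbert space of $\exp(-\frac\lambda2(x-x')^\top\Sigma(x-x'))$, with norm $\norm{\cdot}_\Sigma$. Its elements are smooth and bounded, with bounded derivatives. We need two facts.
\begin{itemize}
\item[(K1)] For $\rho\ge0$, the function $f(x)e^{-\lambda\rho(z^\top x)^2/2}$ has norm at most $\norm f_\Sigma$ in $\cK_{\Sigma+\rho zz^\top}$. Indeed, the norm of a product for a product kernel is at most the product of the norms \cite{Aro50}. The second factor is a section of the kernel $e^{-\lambda\rho(z^\top(x-x'))^2/2}$, so it has norm one.
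\item[(K2)] The function $e^{-\lambda x^\top\Sigma x/2}\prod_{i\le j}u_i^\top x$ has squared norm at most $j!\prod_iu_i^\top(\lambda\Sigma)^{-1}u_i$ in $\cK_\Sigma$. This follows from the feature map $\big(e^{-|\tilde x|^2/2}\tilde x^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$, where $\tilde x=(\lambda\Sigma)^{1/2}x$.
\end{itemize}

\paragraph{Infinite width.}
If $f(x)=h(Mx)$ is scalar, then $|(\nabla h)(Mx)|^2=\nabla f^\top\Sigma^{-1}\nabla f$. The infinite-width counterpart of $F-R$ is thus
\[
G_\Sigma(f)=\norm{Y-f}^2+\lambda\sum_{l=1}^n\E\big[\nabla f_l^\top\Sigma^{-1}\nabla f_l\big]+\mu\sum_{l=1}^n\norm{f_l}_\Sigma^2,\qquad f\in\cK_\Sigma^n .
\]
This is strongly convex. Let $f_M$ be its minimizer and $J(M)=G_\Sigma(f_M)$. Note that $J(M)\le G_\Sigma(0)=1$. Formula \eqref{eq:resolvent} below shows that $J$ is differentiable.

\section{Analysis of Gradient Descent (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

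All three theorems follow from one description of the stationary points of $F$, which does not mention the class $H$.

\begin{definition}
A function $f:\R^d\to\R^n$ is \emph{saturated} on a subspace $V$ if:
\begin{itemize}
\item[(A)] $\norm{f-\E[f\mid x_V]}\le\delta$;
\item[(B)] $|\E[(Y-f)\,p]|\le\delta$ for every $p(x)=\prod_{i\le j}u_i^\top x$ with $0\le j\le D$, where the $u_i$ are unit vectors and all but at most $m$ of them lie in $V$;
\item[(C)] $\E[(\bar y-a^\top f)\,a^\top f]\ge0$.
\end{itemize}
\end{definition}

In words, $f$ uses only the directions in $V$, and its residual has no correlation with any monomial that has degree at most $m$ outside $V$. The total degree $D$ may be much larger than $m$, and only $m$ enters the exponent of $d$ in \eqref{eq:cost}.

\begin{theorem}[Stationary points]\label{thm:landscape}
With probability at least $0.995$ over $g_1,\dots,g_N$, the following holds. For every $(C,M)$ with $F(C,M)\le3$ and $|\nabla F(C,M)|\le\xi$, there is a function $f$, saturated on some subspace, with $\norm{f_{C,M}-f}\le\delta$.
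\end{theorem}

\paragraph{Challenges in arguing progress.}
For one neuron, \cite{ATV22} show that the iterates approach the optimal weights. That argument is not available here. Arbitrary labels can pull the learner along many directions unrelated to the best network, and a useful direction may be visible only jointly with directions found earlier. In addition, a wide output layer can fit a low-degree signal by itself, leaving the first layer no reason to move.

The gradient penalty deals with this. Using an eigendirection of $\Sigma$ with eigenvalue $s$ costs $\lambda/s$ per unit of squared derivative, whatever the degree of the signal. This creates an incentive to increase $s$. The danger is that increasing $s$ may damage the parts of the fit that need very large output weights. The next lemma shows that this damage is bounded by an absolute constant, independently of $\mu$ and $d$.

\begin{lemma}[No direction is overused]\label{lem:key}
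Suppose $R(M)\le3$ and $|\nabla(J+R)(M)|\le1/d$, and let $f=f_M$. Then for every unit vector $z$,
\[
\lambda\sum_l\E\big[(z^\top\Sigma^{-1}\nabla f_l)^2\big]\le5 .
\]
\end{lemma}

\begin{proof}
For $t\ge0$ let $M_t=M+\frac t2M^{-\top}zz^\top$. Then $M_t^\top M_t=\Sigma+\rho zz^\top$ with $\rho=t+\frac{t^2}4z^\top\Sigma^{-1}z$. By \eqref{eq:sigma} this path has speed at most $d$, so the derivative of $J+R$ along it at $t=0$ is at least $-1$. Also $R(M_t)\le R(M)+\rho$. Hence the derivative of $J(M_t)$ at $t=0$ is at least $-2$.

To bound the same derivative from above, write $s=z^\top x$ and use the competitor $f^\rho=fe^{-\lambda\rho s^2/2}$. We have $J(M_t)\le G_{\Sigma+\rho zz^\top}(f^\rho)$, with equality at $t=0$. By (K1), the last term of $G$ does not increase. For the other two terms, put $A_l=z^\top\Sigma^{-1}\nabla f_l$ and note that
\[
\nabla f^\rho_l=e^{-\lambda\rho s^2/2}(\nabla f_l-\lambda\rho sf_lz),\qquad
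\frac{d}{d\rho}\Big|_{\rho=0}(\Sigma+\rho zz^\top)^{-1}=-\Sigma^{-1}zz^\top\Sigma^{-1}.
\]
The derivative of those two terms at $\rho=0$ is therefore the expectation of
\[
\lambda s^2(Y-f)^\top f-\lambda\sum_l\Big(\lambda s^2\,\nabla f_l^\top\Sigma^{-1}\nabla f_l+2\lambda sf_lA_l+A_l^2\Big).
\]
Drop the first term in the sum, and use $-2\lambda sf_lA_l\le2\lambda^2s^2f_l^2+A_l^2/2$. Since $|Y|=1$ and $\lambda\le1/2$, the expression is at most
\[
\lambda s^2\big(|f|-\tfrac12|f|^2\big)-\tfrac\lambda2|A|^2\le\tfrac12s^2-\tfrac\lambda2|A|^2 .
\]
Taking expectations gives $-2\le\frac12-\frac\lambda2\E|A|^2$.
\end{proof}

\begin{lemma}[Stationarity implies saturation]\label{lem:sat}
Under the hypotheses of Lemma~\ref{lem:key}, $f=f_M$ is saturated on the span $V$ of the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda\delta^2$.
\end{lemma}

\begin{proof}
Each of the three terms of $G_\Sigma(f)$ is at most $1$. Since $P_{V^\perp}\preceq\lambda\delta^2\Sigma^{-1}$, the Gaussian Poincar\'e inequality on $V^\perp$ gives
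\[
\norm{f-\E[f\mid x_V]}^2\le\sum_l\E|P_{V^\perp}\nabla f_l|^2\le\delta^2 ,
\]
which is (A). Because $f$ minimizes $G_\Sigma$, for every $t\in\cK_\Sigma$ and every $l$,
\begin{equation}\label{eq:euler}
\E[(Y_l-f_l)\,t]=\lambda\,\E[\nabla f_l^\top\Sigma^{-1}\nabla t]+\mu\langle f_l,t\rangle_\Sigma .
\end{equation}
Take $t=a^\top f$, multiply by $a_l$ and sum over $l$. The right side becomes nonnegative, which is (C).

For (B), take $t=p\,e^{-\lambda x^\top\Sigma x/2}$. Write $\Sigma=\sum_rs_re_re_r^\top$ with orthonormal $e_r$ and $\sum_rs_r\le3$. Then
\[
\norm{t-p}\le\tfrac\lambda2\sum_rs_r\norm{(e_r^\top x)^2p}\le\tfrac32\lambda\Gamma\le\delta/4 .
\]
Next,
\[
\nabla t=e^{-\lambda x^\top\Sigma x/2}\Big(\sum_iu_i\prod_{i'\ne i}u_{i'}^\top x-\lambda\sum_rs_r\,e_r\,(e_r^\top x)\,p\Big).
\]
This is a sum of fixed unit vectors multiplied by scalar functions, and the norms of those functions add up to at most $(D+2)\Gamma$. Apply Lemma~\ref{lem:key} and Cauchy--Schwarz to each summand. As a vector indexed by $l$, the first term on the right of \eqref{eq:euler} then has length at most $\sqrt{5\lambda}\,(D+2)\Gamma\le\delta/4$.

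Finally, $u_i^\top(\lambda\Sigma)^{-1}u_i$ is at most $(\lambda\delta)^{-2}$ if $u_i\in V$, and at most $3d^2/\lambda$ in any case. By (K2), $\norm t_\Sigma^2\le D!(\lambda\delta)^{-2D}(3d^2)^m$. So the second term has length at most $\sqrt\mu\,\norm t_\Sigma\le\delta/2$. Since $\norm{Y-f}\le1$, the three bounds add up to (B).
\end{proof}

Theorem~\ref{thm:landscape} follows from Lemma~\ref{lem:sat} and Lemma~\ref{lem:width}, which passes from finite to infinite width.

\subsection{Main proof strategy}

Given a saturated function and a competitor $f^*$, we construct new labels $y'$ that $f^*$ fits about as well as it fits $y$. The directions of $f^*$ that the learner has missed are invisible to low-degree moments of the new distribution. The learner's error is essentially at most the best error for $y'$ that is possible without those directions.

\begin{proposition}\label{prop:hard}
Given $k,m,\Lambda,\eps$, there are $n,D\le\poly(\Lambda/\eps)$ and $\delta\ge\exp(-\poly(\Lambda/\eps))$ such that the following holds. Suppose $f$ is saturated on $V$ and $\norm{f_{C,M}-f}\le\delta$. Let $f^*$ be $\Lambda$-Lipschitz, depend on $k$ directions, and satisfy $L(f^*)\le1$.

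Then there are orthogonal subspaces $V_0,W$ of dimension at most $k$, and a label $y'\in\{a_1,\dots,a_n\}$, such that $f^*(x)$ and the law of $y'$ given $x$ depend only on $(u,w)=(x_{V_0},x_W)$, and:
\begin{itemize}
\item[(i)] conditionally on $(u,y')$, the moments of $w$ up to degree $m$ are those of a standard Gaussian;
\item[(ii)] $\E[(y'-f^*(x))^2]\le L(f^*)+\eps$;
\item[(iii)] $L(\hy)\le\E\Var(y'\mid u)+\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\theta=c\eps^2/(k\Lambda^2)$ for a small absolute constant $c$, and let $\rho=1-\theta$. Choose $n=O(1/\theta)$ so that $|y-\bar y|\le\theta$. If $f^*$ depends on the subspace $U$, put $V_0=P_VU$ and $W=P_{V^\perp}U$. Then $U\subseteq V_0\oplus W$.

The absolute values of the monomial coefficients of a Hermite polynomial of degree at most $D$ sum to at most $D^D$. So (B) gives
\begin{equation}\label{eq:herm}
\big|\E[(Y-f)H_\beta(u)H_\alpha(w)]\big|\le D^D\delta\qquad\text{if }|\alpha|\le m\text{ and }|\alpha|+|\beta|\le D .
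\end{equation}

\paragraph{Smoothing.}
Let $\pi(u,w)$ be the result of applying $T_\rho$ in the variable $u$ to $\E[Y\mid u,w]$. It is a probability vector. Let $\tilde y$ be a label with this conditional law. For $1\le|\alpha|\le m$, put $e_\alpha(u)=\E_w[\pi(u,w)H_\alpha(w)]\in\R^n$.

The Hermite coefficients of $e_\alpha$ are $\rho^{|\beta|}\E[YH_\beta(u)H_\alpha(w)]$. Since $\alpha\ne0$, the function $H_\beta(u)H_\alpha(w)$ is orthogonal to all functions of $x_V$, so $|\E[fH_\beta H_\alpha]|\le\delta$ by (A). Using \eqref{eq:herm} for $|\beta|\le D-m$ and Bessel's inequality for the other $\beta$, we get
\begin{equation}\label{eq:ealpha}
\norm{e_\alpha}^2\le(D+1)^k(2D^D\delta)^2+\rho^{2(D-m)}.
\end{equation}

\paragraph{Matching the moments exactly.}
The $H_\alpha$ with $|\alpha|\le m$ are linearly independent on the unit ball of $W$. Inverting their Gram matrix on that ball gives functions $b_\alpha(w)$, bounded by some $b=b(k,m)$, with $\E[b_\alpha H_{\alpha'}]=\mathbf 1[\alpha=\alpha']$ for all $|\alpha|,|\alpha'|\le m$. In what follows, sums over $\alpha$ range over $1\le|\alpha|\le m$.

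Call $u$ \emph{good} if $b\sum_\alpha|e_\alpha(u)|\le\theta/n$. By \eqref{eq:ealpha} and Markov's inequality, we can choose $D=O_{k,m}(\theta^{-1}\log\theta^{-1})$ and then $\delta=D^{-O(D)}$ so that
\[
\Pr[u\text{ is not good}]\le\theta,\qquad\rho^{2D}\le\theta,\qquad\sqrt n\,(D+1)^kD^D\delta\le\theta .
\]
Let $\upsilon$ be the uniform probability vector in $\R^n$. Define
\[
\pi'(u,w)=(1-\theta)\Big(\pi(u,w)-\sum_\alpha e_\alpha(u)b_\alpha(w)\Big)+\theta\upsilon
\]
for good $u$, and $\pi'=\upsilon$ otherwise. The entries of $\pi'$ are nonnegative by the definition of good. They sum to one because the entries of each $e_\alpha(u)$ sum to zero. Let $y'$ have conditional law $\pi'$. By construction $\E_w[\pi'H_\alpha]=0$ for $1\le|\alpha|\le m$, which is (i). The expected $\ell_1$ distance between $\pi$ and $\pi'$ is at most $5\theta$, so we can couple the two labels, given $x$, with $\norm{y'-\tilde y}\le4\sqrt\theta$.

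\paragraph{The error of $f^*$.}
The triple $(u,w,\tilde y)$ has the same law as $(\rho u+\sqrt{1-\rho^2}\,u',w,\bar y)$, where $u'$ is a fresh copy of $u$. This moves $u$ by at most $\sqrt{2k\theta}$ in $L^2$. Therefore
\[
\norm{y'-f^*}\le\norm{y-f^*}+\theta+\Lambda\sqrt{2k\theta}+4\sqrt\theta ,
\]
and squaring gives (ii).

\paragraph{The error of the learner.}
Let $t(u)$ be the part of $\E[\bar y\mid u]$ of degree at most $D$, and let $r=\bar y-a^\top f$. The Hermite coefficients of $t$ are at most $1$ in absolute value, so $|\E[rt]|\le\theta$ by \eqref{eq:herm}. With (C), this gives
\[
\norm{\bar y-t}^2=\norm{r+(a^\top f-t)}^2\ge\norm r^2-2\theta .
\]
On the other hand, $\E[\tilde y\mid u]=T_\rho\E[\bar y\mid u]$ has squared norm at most $\norm t^2+\rho^{2D}$, and $\E\tilde y^2=\E\bar y^2$. Hence
\[
\norm{\bar y-t}^2=\E\bar y^2-\norm t^2\le\E\Var(\tilde y\mid u)+\theta\le\E\Var(y'\mid u)+O(\sqrt\theta).
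\]
Since $\norm{y-\hy}\le\norm r+\theta+\sqrt n\,\delta$, we obtain (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\omega=\gamma/4$. Choose $m=m(k,\gamma)$ so that, in dimension at most $k$, every distribution with Gaussian moments up to degree $m$ gives every convex Borel set its Gaussian probability up to an error of $2^{-k}\omega$. Such an $m$ exists. Otherwise there would be counterexamples in a fixed dimension matching more and more moments. They would converge weakly to the Gaussian, and weak convergence to the Gaussian is uniform over convex Borel sets \cite{Rao62}.

Choose $n,D,\delta$ as in Proposition~\ref{prop:hard}; then \eqref{eq:cost} is the claimed cost. By Theorem~\ref{thm:landscape} and Lemma~\ref{lem:gd}, with probability at least $0.99$ gradient descent stops within $\delta$ of a saturated function. Since $0\in H$, there is $f^*\in H$ with $L(f^*)\le\min(1,OPT+\eps)$. It depends on $k$ directions, so the proposition provides $u$, $w$ and $y'$.

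Condition on $(u,y')$. Let $Z=f^*(u,w)$ under this conditional law, and let $Z_0=f^*(u,w_0)$ for a standard Gaussian $w_0$ on $W$. The network has at most $2^k$ activation patterns. Each is attained on a convex set, on which the network is affine. So $\{w:f^*(u,w)>t\}$ and $\{w:f^*(u,w)<t\}$ are disjoint unions of at most $2^k$ convex sets. By (i), for all $t$,
\[
\Pr[Z>t]\ge\Pr[Z_0>t]-\omega,\qquad\Pr[Z<t]\ge\Pr[Z_0<t]-\omega .
\]
These bounds are additive, and trimming makes them multiplicative. Let $Z_1$ be the quantile function of $Z_0$ evaluated at a uniform point of $[\omega,1-\omega]$. Then
\[
(1-2\omega)\Pr[Z_1>t]\le\max(\Pr[Z_0>t]-\omega,0)\le\Pr[Z>t],
\]
and likewise for the lower tails. Consequently, still conditionally on $(u,y')$,
\begin{align*}
\E(Z-y')^2&=\int_0^\infty2s\,\big(\Pr[Z>y'+s]+\Pr[Z<y'-s]\big)\,ds\\
&\ge(1-2\omega)\,\E(Z_1-y')^2\ \ge\ (1-2\omega)(\E Z_1-y')^2 .
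\end{align*}
The number $\E Z_1$ depends only on $u$. Averaging over $(u,y')$ therefore gives
\[
\E[(y'-f^*)^2]\ge(1-\gamma/2)\,\E\Var(y'\mid u).
\]
By (ii) and (iii), $L(\hy)\le(1+\gamma)(OPT+2\eps)+\eps$. Replacing $\eps$ by $\eps/5$ completes the proof. \qed

\section{Random Initialization}\label{sec:init}

We now show that polynomially many random frequencies behave like infinitely many, simultaneously for all $M$. Let
\[
\Omega=\{(C,M):|C|^2\le4/\mu,\ R(M)\le4\},\qquad\Omega'=\{(C,M):|C|^2\le4/\mu,\ |M|^2\le4\}.
\]
Let $F_{x,Y}$ be the integrand of the first two terms of \eqref{eq:obj}.

\begin{lemma}\label{lem:width}
There are $\ell,1/\xi,N\le\poly(d/\mu)$ such that the following hold with probability at least $0.995$.
\begin{itemize}
\item[(a)] On $\Omega'$, the gradient and Hessian of $F_{x,Y}$ have norm at most $\ell(1+|x|^2)$. On $\Omega$, those of $F$ have norm at most $\ell$. (Hessians are measured in operator norm.)
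\item[(b)] If $F(C,M)\le3$ and $|\nabla F(C,M)|\le\xi$, then $|\nabla(J+R)(M)|\le1/d$ and $\norm{f_{C,M}-f_M}\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
By Markov's inequality, $\frac1N\sum_j(1+|g_j|)^6=O(d^3)$ with probability $0.999$. Then $\phi$ and its first three derivatives are bounded by $\poly(d)$. Also $|M^{-1}|\le2d$ on $\Omega$. The chain rule gives (a), with $\ell$ independent of $N$.

For (b), let $\kappa_N(v)=\frac1N\sum_j\cos(g_j^\top v)$, so that $\phi(z)^\top\phi(z')=\kappa_N(z-z')$. Its expectation is $\kappa(v)=e^{-\lambda|v|^2/2}$. For $|\alpha|\le3$, the derivative $\partial^\alpha\kappa_N(v)$ is an average of terms $g_j^\alpha\chi(g_j^\top v)$, where $\chi$ is $\pm\cos$ or $\pm\sin$. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT91} give
\[
\E\sup_{|v|\le s}|\partial^\alpha(\kappa_N-\kappa)(v)|\le\frac{2\norm{g_1^\alpha}+4s\norm{g_1^\alpha g_1}}{\sqrt N}=O\Big(\frac{1+s\sqrt d}{\sqrt N}\Big).
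\]
Divide by $s^2$, sum over $s=1,2,4,\dots$ and over $\alpha$, and apply Markov's inequality. With probability $0.999$,
\begin{equation}\label{eq:kernel}
|\partial^\alpha(\kappa_N-\kappa)(v)|\le\zeta(1+|v|^2)\quad\text{for all }v\text{ and }|\alpha|\le3,\qquad\text{where }\zeta=\poly(d)/\sqrt N .
\end{equation}

Let $\Phi$ map a function $h$ in the Hilbert space of $\kappa$ to $x\mapsto(h(Mx),\sqrt\lambda\,(\nabla h)(Mx))$, viewed as an element of $L^2(\cN(0,I);\R^{d+1})$. Put $K=\Phi\Phi^*$ and $\bar Y_l=(\E[Y_l\mid x],0)$. Minimizing $G_\Sigma$ is a ridge regression with design $\Phi$, so
\begin{equation}\label{eq:resolvent}
J(M)=\norm{Y-\E[Y\mid x]}^2+\mu\sum_l\langle\bar Y_l,(K+\mu)^{-1}\bar Y_l\rangle ,
\end{equation}
and $(f_M)_l$ is the first coordinate of $\bar Y_l-\mu(K+\mu)^{-1}\bar Y_l$. Let $C^*$ minimize $F(\cdot,M)$. The same formulas, with an operator $K_N$ built from $\kappa_N$, describe $J_N(M)=F(C^*,M)-R(M)$ and $f_{C^*,M}$.

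The operator $K$ is an integral operator. Up to signs and factors of $\sqrt\lambda$, the entries of its kernel are $\partial^\alpha\kappa(M(x-x'))$ with $|\alpha|\le2$. Let a dot denote the derivative with respect to $M$ in a direction of unit norm. For $|M|^2\le3$, bounding Hilbert--Schmidt norms and using \eqref{eq:kernel} gives
\[
\norm{\dot K}_{\rm op}\le\poly(d),\qquad\norm{K-K_N}_{\rm op}+\norm{\dot K-\dot K_N}_{\rm op}\le\poly(d)\,\zeta .
\]
We have $\dot J=-\mu\sum_l\langle(K+\mu)^{-1}\bar Y_l,\dot K(K+\mu)^{-1}\bar Y_l\rangle$ and $\sum_l\norm{\bar Y_l}^2\le1$. The two resolvents have norm at most $1/\mu$ and differ by at most $\norm{K-K_N}_{\rm op}/\mu^2$. Hence
\[
|\nabla J(M)-\nabla J_N(M)|+\norm{f_M-f_{C^*,M}}\le\poly(d/\mu)\,\zeta .
\]

Finally, $F(\cdot,M)$ is $2\mu$-strongly convex, so $|C-C^*|\le\xi/(2\mu)$. As $|\phi|=1$, the same bound holds for $\norm{f_{C,M}-f_{C^*,M}}$. By optimality of $C^*$ we have $\nabla(J_N+R)(M)=\nabla_MF(C^*,M)$, and by (a) this has norm at most $\xi+\ell\xi/(2\mu)$. Taking $1/\xi$ and $N$ to be large enough polynomials proves (b).
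\end{proof}

\section{Analysis of Gradient Descent with Finite Samples}\label{sec:samples}

It remains to check that gradient descent reaches a point covered by Theorem~\ref{thm:landscape}. The argument also applies to population gradient descent, where $\widehat F=F$.

\begin{lemma}\label{lem:gd}
Assume the event of Lemma~\ref{lem:width}, and let $\eta=1/(100d(\ell+1))$. Given $\poly(dn/\mu)$ samples, with probability at least $0.995$ gradient descent stops within $18/(\eta\xi^2)$ iterations at a point with $F\le3$ and $|\nabla F|\le\xi$.
\end{lemma}

\begin{proof}
The convex set $\Omega'$ has dimension $2Nn+d^2$, so it has a net of radius $\xi/(100\ell d)$ and size $\exp(\poly(dn/\mu))$. By Lemma~\ref{lem:width}(a), each coordinate of $\nabla F_{x,Y}$ is sub-exponential with parameter $O(\ell d)$. By Bernstein's inequality and a union bound, with the stated probability the empirical mean of $\nabla F_{x,Y}$ is within $\xi/8$ of its expectation on the net, and the empirical mean of $|x|^2$ is at most $2d$. The Hessian bound in (a) extends the estimate off the net. Thus $|\nabla\widehat F-\nabla F|\le\xi/4$ on $\Omega$.

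We show by induction that $F\le3$ along the trajectory. This holds initially. Suppose it holds at an iterate where the algorithm does not stop, so that $|\nabla\widehat F|>3\xi/4$. The next step has length at most $1/(100d)$, so by \eqref{eq:sigma} the whole segment lies in $\Omega$. Moreover $\langle\nabla F,\nabla\widehat F\rangle\ge\frac23|\nabla\widehat F|^2$. So the step decreases $F$ by at least
\[
\eta\big(\tfrac23-\tfrac{\eta\ell}2\big)|\nabla\widehat F|^2\ge\eta\xi^2/6 .
\]
Since $F\ge0$, there are at most $18/(\eta\xi^2)$ such steps. At the last iterate, $|\nabla F|\le3\xi/4+\xi/4$.
\end{proof}

\section{Conclusion}

We showed that under Gaussian marginals one regularized objective has no bad stationary points below its initial value. Each of them is as good as the guarantee of any polynomial SQ algorithm, and in particular is a $(1+\gamma)$-approximation to the best ReLU network of a given size. Two questions remain. The first is whether the student can itself use ReLU activations; the obstacle is fact (K1), which relies on the product structure of the Gaussian kernel. The second is whether gradient descent can achieve Theorem~\ref{thm:main} in time polynomial in $1/\eps$.

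\appendix

\section{Proof for General Classes (Theorem~\ref{thm:sq})}

As in the proof of Theorem~\ref{thm:main}, gradient descent stops near a saturated function. Apply Proposition~\ref{prop:hard} to some $f^*\in H$ with $L(f^*)\le\min(1,OPT+\eps)$. We show that the SQ algorithm cannot beat $\E\Var(y'\mid u)$ on a random rotation of the new labels.

Let $O$ be a uniformly random orthogonal map that fixes $V_0$ pointwise, and let $\cD_O$ be the law of $(Ox,y')$. Its marginal is Gaussian. By (ii) and the invariance of $H$, its optimal error is at most $OPT+2\eps$. Let $\cD_\emptyset$ be the distribution in which the label has conditional law $\bar\pi(u)=\E_w\pi'(u,w)$. Every predictor has error at least $\E\Var(y'\mid u)$ under $\cD_\emptyset$.

\paragraph{One query.}
Put $q=\pi'-\bar\pi$, so that $\sum_l\norm{q_l}^2\le1$. For a query $\varphi$, let $\varphi_l=\varphi(\cdot,a_l)$. Then
\[
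\E_{\cD_O}\varphi-\E_{\cD_\emptyset}\varphi=\sum_l\E[\varphi_l(x)\,q_l(O^{-1}x)].
\]
Let $\Pi_O$ be the projection onto the functions of $(u,x_{OW})$ that have only Hermite degrees greater than $m$ in $x_{OW}$. By (i), $q_l\circ O^{-1}$ lies in its range.

Identify the functions of degree $j$ on $V_0^\perp$ with symmetric $j$-tensors whose entries are functions of $u$. On them, $\Pi_O$ acts as $P_{OW}^{\otimes j}$ if $j>m$, and as zero otherwise. For $j>m$ we have $P_{OW}^{\otimes j}\preceq P_{OW}^{\otimes(m+1)}\otimes I$. So, with $O'$ an independent copy of $O$,
\[
\norm{\E\,\Pi_O}_{\rm op}\le\big|\E P_{OW}^{\otimes(m+1)}\big|=\Big(\E\big[\tr(P_{OW}P_{O'W})^{m+1}\big]\Big)^{1/2}\le\nu:=\Big(\frac{(2m+1)k^2}{d-k}\Big)^{\frac{m+1}2}.
\]
For the last step, the trace is a sum of at most $k^2$ terms, each distributed as the square of a coordinate of a random unit vector in $V_0^\perp$. Each term has $L^{m+1}$ norm at most $(2m+1)/(d-k)$. By Cauchy--Schwarz,
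\begin{equation}\label{eq:sq}
\E_O\big(\E_{\cD_O}\varphi-\E_{\cD_\emptyset}\varphi\big)^2\le\sum_l\E_O\norm{\Pi_O\varphi_l}^2\le n\nu .
\end{equation}

\paragraph{The whole algorithm.}
Run the algorithm with the exact answers for $\cD_\emptyset$. This produces $Q$ queries and a hypothesis $h$, all independent of $O$. We may clip $h$ to $[-1,1]$, which only lowers its error. Add the query $(y-h(x))^2/4$ with tolerance $\eps/4$. By \eqref{eq:sq} and Chebyshev's inequality, all these answers are also valid for $\cD_O$, except with probability
\[
n\nu\,(Q/\tau^2+16/\eps^2)\le\poly(\Lambda/\eps)/\sqrt d\le1/3 .
\]
Consider the oracle for $\cD_O$ that returns the value under $\cD_\emptyset$ whenever that value is valid, and the true value otherwise. Against it the algorithm succeeds with probability at least $2/3$. So for some $O$ and some choice of its random coins, the algorithm succeeds, it outputs $h$, and the errors of $h$ under $\cD_O$ and $\cD_\emptyset$ differ by at most $\eps$. Using (iii),
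\[
\psi(OPT+2\eps)\ge\E_{\cD_O}(y-h)^2\ge\E\Var(y'\mid u)-\eps\ge L(\hy)-2\eps .
\]
Replacing $\eps$ by $\eps/2$ proves the theorem. \qed

\section{Proof for Networks of Unbounded Width (Theorem~\ref{thm:wide})}

Here the competitor may depend on all $d$ directions. In place of Proposition~\ref{prop:hard} we use the following inequality.

\begin{lemma}\label{lem:wide}
Let $f^*=\sum_ic_i\sigma(v_i^\top x+b_i)$ be as in Theorem~\ref{thm:wide}, and let $V$ be any subspace. Let $E_j$ be the squared norm of the part of $f^*$ of Hermite degree $j$ in $x_{V^\perp}$. Then $\sum_{j>m}E_j\le O(e^{B^2}m^{-3/2})\,E_2$ for all $m\ge2$.
\end{lemma}

\begin{proof}
Delete the neurons with $v_i\in V$. Replace each remaining neuron by the average of itself and its flip $\sigma(-v_i^\top x-b_i)$, which changes $f^*$ by an affine function. Neither step changes $E_j$ for $j\ge2$.

Let $s_i=|P_{V^\perp}v_i|>0$. For a pair $(i,l)$, write $r=v_i^\top P_Vv_l$, $q=v_i^\top P_{V^\perp}v_l$ and $\Delta=b_i-b_l$. Then
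\begin{equation}\label{eq:rq}
|q|\le(s_i^2+s_l^2)/2\le1-|r| .
\end{equation}
Let $S(t)=\sum_jE_jt^j$. This equals $\E[f^*(x)f^*(x')]$, where $x'$ agrees with $x$ on $V$ and is $t$-correlated with it on $V^\perp$. Gaussian integration by parts gives, for $0\le t<1$,
\[
S''(t)=\sum_{i,l}c_ic_l\,q^2\,\mathfrak n_{r+tq}(b_i,b_l),\qquad
\mathfrak n_\rho(b,b')=\frac{\exp\big(-\frac{(b-b')^2}{4(1-\rho)}-\frac{(b+b')^2}{4(1+\rho)}\big)}{2\pi\sqrt{1-\rho^2}} .
\]
When the biases differ, $S''(t)$ cannot be compared with $S''(0)$ term by term. We compare the sums instead, using the $TT^*$ argument from the theory of maximal functions.

\paragraph{Widening the kernel.}
For $v>0$ and $p,p'\ge0$, put
\[
\Psi(v)=\frac{e^{-\Delta^2/(4v)}}{\sqrt v}=\frac1{\sqrt\pi}\int_\R e^{-v\omega^2}\cos(\omega\Delta)\,d\omega,\qquad
Z(p,p')=\sum_{i,l}c_ic_l\,q^2\,\Psi(1-r+ps_i^2+p's_l^2).
\]
The matrices $(q^2)$, $(e^{\omega^2r})$ and $(\cos\omega\Delta)$ are positive semidefinite. So $Z$ is a positive semidefinite kernel in $(p,p')$.

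If $v\le v'\le2v$, then $\Psi(v)\le\sqrt2\,\Psi(v')$. Apply this with $v=1-r+p(s_i^2+s_l^2)$ and $v'=1-r+2p\max(s_i,s_l)^2$. As all terms are nonnegative,
\[
Z(p,p)\le\sqrt2\,\big(Z(2p,0)+Z(0,2p)\big)\le\sqrt{8\,Z(2p,2p)\,Z(0,0)} .
\]
The supremum of $Z(p,p)$ over $p$ is finite, because $\Psi(v)\le v^{-1/2}$ and $r<1$. Taking suprema gives $Z(p,p)\le8Z(0,0)$ for all $p$.

\paragraph{Upper bounding $S''(t)$.}
Flipping neuron $l$ negates $r$, $q$ and $b_l$, and leaves the corresponding term of $S''(t)$ unchanged. So the pairs with $r\ge0$ contribute at least half of $S''(t)$. For such a pair, let $v=1-r+(s_i^2+s_l^2)/2$. By \eqref{eq:rq}, $1-r-tq\le v\le2(1-r)$. By concavity in $t$,
\[
1-(r+tq)^2\ge(1-t)(1-r^2)\ge(1-t)v/2 .
\]
Hence $\mathfrak n_{r+tq}(b_i,b_l)\le(1-t)^{-1/2}\Psi(v)$, and
\[
S''(t)\le2(1-t)^{-1/2}Z(\tfrac12,\tfrac12)\le16(1-t)^{-1/2}Z(0,0).
\]

\paragraph{Upper bounding $Z(0,0)$.}
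If $r\ge0$, then $\Psi(1-r)\le O(e^{B^2})\,\mathfrak n_r(b_i,b_l)$. These pairs contribute at most $O(e^{B^2})S''(0)=O(e^{B^2})E_2$. If $r<0$, then $\Psi(1-r)\le1\le2\pi e^{B^2}\mathfrak n_0(b_i,b_l)$. The sum $\frac12\sum_{i,l}c_ic_lq^2\mathfrak n_0(b_i,b_l)$ is the squared norm of the part of $f^*$ of degree $0$ in $x_V$ and degree $2$ in $x_{V^\perp}$, so it is at most $E_2$. Thus $Z(0,0)=O(e^{B^2})E_2$.

Combining the bounds, for every integer $j_0\ge2$,
\[
\sum_{j_0<j\le2j_0}E_j\le O(j_0^{-2})\,S''\big(1-\tfrac1{2j_0}\big)\le O(e^{B^2}j_0^{-3/2})\,E_2 .
\]
Summing over $j_0=m,2m,4m,\dots$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Choose $m$ so that the factor in Lemma~\ref{lem:wide} is at most $\gamma/2$, and $n=O(1/\eps)$ so that $|y-\bar y|\le\eps$. By Theorem~\ref{thm:landscape} and Lemma~\ref{lem:gd}, gradient descent stops within $\delta$ of a function $f$ that is saturated on some $V$. Put $e=\bar y-a^\top f$. By (C), $\norm e\le\norm{\bar y}\le1$.

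Take $f^*\in H$ with $L(f^*)\le\min(1,OPT+\eps)$, so that $\norm{f^*}\le2$. Every neuron has mean at least $\E\sigma(x_1-B)>0$, so $\sum_ic_i=O_B(1)$. Let $f^*_\perp=f^*-\E[f^*\mid x_V]$, and let $\Pi$ project onto degrees greater than $m$ in $x_{V^\perp}$. Lemma~\ref{lem:wide} gives $\norm{\Pi f^*}^2\le\frac\gamma2\norm{f^*_\perp}^2$.

Each neuron is a function of one direction in $V$ and one in $V^\perp$. It is $1$-Lipschitz, so its part of total degree above $D$ has norm at most $D^{-1/2}$. Applying (B) to its remaining Hermite terms, as in \eqref{eq:herm}, gives
\[
|\E[e\,(I-\Pi)f^*]|\le O_B(1)\big(D^{-1/2}+\sqrt n\,(D+1)^2D^D\delta\big)\le\eps
\]
for suitable $D=m+O_B(\eps^{-2})$ and $\delta=D^{-O(D)}$. We may also assume $4\sqrt n\,\delta\le\eps$. By (A), $\norm{a^\top f-f^*}\ge\norm{f^*_\perp}-\sqrt n\,\delta$. Using (C) once more,
\begin{align*}
\norm{\bar y-f^*}^2&=\norm e^2+2\E[e\,a^\top f]-2\E[ef^*]+\norm{a^\top f-f^*}^2\\
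&\ge\norm e^2-2\sqrt{\gamma/2}\,\norm e\,\norm{f^*_\perp}+\norm{f^*_\perp}^2-3\eps\ \ge\ (1-\gamma/2)\norm e^2-3\eps .
\end{align*}
Since $\norm{y-\hy}\le\norm e+2\eps$ and $\norm{\bar y-f^*}\le\sqrt{L(f^*)}+\eps$, we get $L(\hy)\le(1+\gamma)OPT+O(\eps)$. Rescaling $\eps$ and using \eqref{eq:cost} completes the proof.
\end{proof}

\end{document}
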